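# A short proof of fast rates for online learning in linearly solvable Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online learning in linearly solvable Markov decision processes with arbitrarily changing state costs, for which Neu and Gómez (2017) bounded the regret of following the leader by $O(\log^2 T)$. We give a short, self-contained proof that yields $O(\log T)$ for the same algorithm, under the same assumptions on the dynamics. Subtracting the Bellman equations of two consecutive leaders gives an exact formula for the cost of a round, and the regret bound follows by summing it. No auxiliary convex problem is needed, and the stationary distributions of the learner's policies never appear. We also correct the original statement. Its proof tacitly requires the comparator to mix, and a two-state example shows that the claim is false without such a condition. Our bound holds for every stationary comparator, with an explicit term for its failure to mix.

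## 1 Introduction

In an online Markov decision process (MDP), a learner steers a Markov chain while an environment changes the costs from round to round. Performance is measured by the *regret*, the amount by which the learner's total cost exceeds that of a stationary policy. The usual analysis first pretends that each policy reaches its stationary distribution at once, and then bounds the error of this pretence (Even-Dar et al., 2009; Neu et al., 2014; Dick et al., 2014). For general finite MDPs, it gives regret of order $\sqrt T$ after $T$ rounds. Polylogarithmic rates are known for some structured problems, such as linear-quadratic control (Abbasi-Yadkori et al., 2014; Foster and Simchowitz, 2020).

This paper concerns the *linearly solvable MDPs* (LMDPs) of Todorov (2006). Guan et al. (2014) proved regret $O(T^{3/4+\epsilon})$ in this model against any uniformly contractive class of policies. Neu and Gómez (2017) improved the rate to $O(\log^2T)$ by following the leader (FTL), and expected that a more elaborate algorithm could reach $O(\log T)$. Theirs is the only proof of a fast rate for this problem that we know of. It takes the usual route, in ten lemmas. It recasts the control problem as a convex program, applies the be-the-leader inequality, bounds the change of the stationary distributions, and shows that the learner's state distribution tracks them.

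We replace these four steps by one identity, Equation (8). It splits the cost of round $t$ into a telescoping term, a term controlled by the movement of the state distribution, and a relative entropy between consecutive policies. The last two sum to $O(\log T)$. The preliminary estimates also become shorter: differentiating the Bellman equation once replaces the arguments based on value iteration and hitting times. We use only textbook facts, which are stated in Section 2, and the inverse function theorem.

Several ingredients have precedents. Guan et al. (2014) proved that the value function is Lipschitz in the costs, and passed from values to policies through the inequalities of Hoeffding and Pinsker. Neu and Gómez (2017) saw that this stability gives FTL a fast rate. The derivative of the Bellman equation appears in Bušić and Meyn (2018). The recursion in Lemma 4 adapts one of Even-Dar et al. (2009). Our identity is a Markovian relative of the exact regret formulas of Azoury and Warmuth (2001) for exponential families. Foster and Simchowitz (2020) also avoid stationary costs, by using advantage functions in linear control.

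Sections 2 and 3 describe the model, and Section 4 states the algorithm and the theorem. Section 5 contains the entire proof, and Section 6 discusses it. The appendix gives the counterexample and shows that the rate $\log T$ is exact for FTL.

**Notation.** Functions on the finite state space $\mathcal X$ are column vectors and distributions are row vectors, so $pf$ is the mean of $f$ under $p$. A transition kernel $Q$ acts by $(Qf)(x)=\sum_yQ(y|x)f(y)$ and $(pQ)(y)=\sum_xp(x)Q(y|x)$. Exponentials, logarithms and inequalities apply pointwise, and scalars are identified with constant functions. The span of $f$ is $\|f\|_s=\max f-\min f$. The relative entropy is $D(p\|q)=\sum_xp(x)\log\frac{p(x)}{q(x)}$. For two kernels, $D(Q\|Q')$ is the function $x\mapsto D(Q(\cdot|x)\|Q'(\cdot|x))$.

## 2 Background on linearly solvable MDPs

An LMDP consists of an irreducible kernel $P$ on $\mathcal X$, called the *passive dynamics*, and a *state-cost function* $c$. A *policy* is a kernel $Q$ with $Q(y|x)=0$ whenever $P(y|x)=0$. Using $Q$ in state $x$ costs $c(x)+D(Q\|P)(x)$, and the next state is drawn from $Q(\cdot|x)$.

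### 2.1 The Bellman equations

The Perron–Frobenius theorem says that an irreducible nonnegative matrix has exactly one positive eigenvector up to scaling, and that its eigenvalue is the spectral radius (Meyer, 2000, Chapter 8). Given any $c\in\mathbb R^{\mathcal X}$, apply it to $\operatorname{diag}(e^{-c})P$, and write the eigenvalue as $e^{-\lambda}$ and the eigenvector as $e^{-v}$. Fix a state $x_0$. Taking logarithms shows that the *Bellman equation*

$$c=\lambda+v+\log\left(Pe^{-v}\right)\tag{1}$$

has exactly one solution $(\lambda_c,v_c)$ with $v_c(x_0)=0$. For any function $v$, define the policy

$$P_v(y|x)=\frac{P(y|x)\,e^{-v(y)}}{(Pe^{-v})(x)}.\tag{2}$$

The optimal policy for $c$ is $Q^*(c)=P_{v_c}$ (Todorov, 2006). By (2), every policy $Q$ satisfies $D(Q\|P_v)=D(Q\|P)+Qv+\log(Pe^{-v})$. Combining this with (1) gives

$$c+D(Q\|P)=\lambda_c+(I-Q)v_c+D\big(Q\,\|\,Q^*(c)\big).\tag{3}$$

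### 2.2 Standard inequalities

The *Markov–Dobrushin coefficient* of a kernel is

$$\alpha(Q)=\tfrac12\max_{x,y}\|Q(\cdot|x)-Q(\cdot|y)\|_1 .$$

It is less than $1$ exactly when every two rows of $Q$ have overlapping supports. For distributions $p,q$ and a function $f$, we have (see Seneta, 2006)

$$|(p-q)f|\le\tfrac12\|p-q\|_1\|f\|_s,\qquad \|Qf\|_s\le\alpha(Q)\|f\|_s,\qquad \|(p-q)Q\|_1\le\alpha(Q)\|p-q\|_1.\tag{4}$$

We also use Hoeffding's lemma, $pf+\log(pe^{-f})\le\|f\|_s^2/8$, and Pinsker's inequality, $\|p-q\|_1^2\le2D(p\|q)$ (see Cesa-Bianchi and Lugosi, 2006, Appendix A).

## 3 Online learning in linearly solvable MDPs

The learner knows $P$. The environment is oblivious, so we regard the state costs $c_1,\dots,c_T\in\mathcal C=[0,1]^{\mathcal X}$ as fixed in advance. The state $X_1$ has an arbitrary distribution $p_1$, and round $t$ proceeds as follows:

1. The learner picks a policy $Q_t$ and draws $X_{t+1}\sim Q_t(\cdot|X_t)$.
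2. It pays $\ell_t(X_t,Q_t)$, where $\ell_t(\cdot,Q)=c_t+D(Q\|P)$.
3. It is shown $c_t$.

A *comparator* uses a single policy $Q$, which may be chosen in hindsight. It starts from a distribution $q_1$, which may or may not equal $p_1$, so its state in round $t$ has distribution $q_t=q_1Q^{t-1}$. Its total cost and the regret against it are

$$\mathcal L_T(Q)=\sum_{t=1}^Tq_t\,\ell_t(\cdot,Q),\qquad R_T(Q)=\mathbb E\left[\sum_{t=1}^T\ell_t(X_t,Q_t)\right]-\mathcal L_T(Q).$$

We measure the comparator's failure to mix by

$$M_T(Q)=\min_{\mu}\sum_{t=1}^T\|q_t-\mu\|_1,$$

where $\mu$ ranges over distributions on $\mathcal X$. This is zero if $q_1$ is stationary for $Q$. If $\alpha(Q)<1$, a stationary $\mu$ satisfies $\|q_t-\mu\|_1\le2\alpha(Q)^{t-1}$ by (4), so for every $q_1$,

$$M_T(Q)\le\frac{2}{1-\alpha(Q)}.\tag{5}$$

## 4 Algorithm and main result

FTL plays the optimal policy for the average of the past costs.

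> **Algorithm 1** (FTL in LMDPs; Neu and Gómez, 2017).
> Set $\bar c_1=0$. For $t=1,\dots,T$:
> 1. Play $Q_t=Q^*(\bar c_t)$.
> 2. Observe $c_t$ and set $\bar c_{t+1}=\big((t-1)\bar c_t+c_t\big)/t$.

We keep the two assumptions of Guan et al. (2014) and Neu and Gómez (2017).

**Assumption 1.** $P$ is irreducible and aperiodic.

**Assumption 2.** $\alpha(P)<1$.

Neu and Gómez display Assumption 2 without the factor $\frac12$ in $\alpha(P)$, and that version implies ours. As in their paper, let $\alpha=\sup_{c\in\mathcal C}\alpha(Q^*(c))$, and let $\tau=1/\log(1/\alpha)$ be the worst mixing time of an optimal policy. It is convenient to work with

$$\kappa=\frac1{1-\alpha}\le\tau+1 .$$

These constants depend only on $P$.

**Theorem 1.** *Under Assumptions 1 and 2, $\kappa$ is finite. For every $T\ge1$, every cost sequence and every comparator $Q$, Algorithm 1 satisfies*

$$R_T(Q)\le2\kappa^3(1+\log T)+4\kappa^2+M_T(Q).$$

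*In particular, the regret is $O(\log T)$ against the best comparator in either of the following classes:*

*(a) all policies with $\alpha(Q)\le\rho$, for any fixed $\rho<1$, started from any distribution;*

*(b) all policies, each started from one of its stationary distributions.*

Theorem 1 of Neu and Gómez (2017) is stated for the minimizer $Q_T^*$ of $\mathcal L_T$ over all policies. If the comparator starts where the learner does, that statement is false: Appendix A.1 exhibits linear regret. The gap is in the first lemma of their Section 5.2. It applies the mixing time $\tau$ to $Q_T^*$, which need not be of the form $Q^*(c)$.

The hypothesis that their proof uses is thus $\alpha(Q_T^*)\le\alpha$. Under it, Theorem 1 and (5) give

$$R_T(Q_T^*)\le2(\tau+1)^3(1+\log T)+4(\tau+1)^2+2(\tau+1).\tag{6}$$

For every $T$, this is smaller than the explicit bound at the end of their Section 5. Like that bound, it has no explicit dependence on the number of states.

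## 5 Analysis

We first show that values, policies and state distributions all move slowly. We then compare the costs of both the learner and the comparator with $T$ times the optimal average cost for $\bar c_{T+1}$.

**Lemma 2.** *We have $\alpha<1$, and $\|v_c-v_{c'}\|_s\le\kappa\|c-c'\|_s$ for all $c,c'\in\mathcal C$.*

*Proof.* Equation (1), with $v(x_0)=0$, defines a smooth bijection $(\lambda,v)\mapsto c$ between vector spaces of dimension $|\mathcal X|$. Its derivative maps $(\dot\lambda,\dot v)$ to $\dot c=\dot\lambda+\dot v-P_v\dot v$. By (4),

$$\|\dot c\|_s\ge\big(1-\alpha(P_v)\big)\|\dot v\|_s.\tag{7}$$

The rows of $P_v$ have the same supports as those of $P$, so $\alpha(P_v)<1$. Hence $\dot c=0$ forces $\dot v$ to be constant, so $\dot v=0$ and $\dot\lambda=0$. By the inverse function theorem, $c\mapsto v_c$ is smooth. In particular, $\alpha(Q^*(c))$ is continuous and attains its supremum on the compact set $\mathcal C$, which proves $\alpha<1$. On the segment from $c$ to $c'$, inequality (7) now gives $\|\dot v\|_s\le\kappa\|\dot c\|_s$. Integrating along the segment completes the proof. ∎

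For $t\le T+1$, write $\lambda_t=\lambda_{\bar c_t}$, $v_t=v_{\bar c_t}$ and $Q_t=Q^*(\bar c_t)$. Let $p_t$ be the distribution of $X_t$. The policies do not depend on the visited states, so $p_{t+1}=p_tQ_t$. Put $h_T=\sum_{t=1}^T1/t\le1+\log T$.

**Lemma 3.** *We have $\|v_t\|_s\le\kappa$ for $t\le T+1$. For $t\le T$,*

$$\|v_{t+1}-v_t\|_s\le\frac{2\kappa}t\qquad\text{and}\qquad D(Q_t\|Q_{t+1})\le\frac{\kappa^2}{2t^2}.$$

*Proof.* The first two bounds follow from Lemma 2, because the zero cost has the zero value function and $\bar c_{t+1}-\bar c_t=(c_t-\bar c_t)/t$ has span at most $2/t$. For the third, let $d=v_{t+1}-v_t$. By (2), $Q_{t+1}(y|x)=Q_t(y|x)e^{-d(y)}/(Q_te^{-d})(x)$. Hoeffding's lemma therefore gives

$$D(Q_t\|Q_{t+1})=Q_td+\log\left(Q_te^{-d}\right)\le\frac{\|d\|_s^2}8\le\frac{\kappa^2}{2t^2}.\qquad∎$$

**Lemma 4.** $\sum_{t=1}^T\|p_{t+1}-p_t\|_1\le2\kappa+\kappa^2h_T$.

*Proof.* Let $\delta_t=\|p_{t+1}-p_t\|_1$ and $S=\sum_{t=1}^T\delta_t$. By Lemma 3 and Pinsker's inequality, each row of $Q_{t+1}-Q_t$ has $\ell_1$ norm at most $\kappa/t$. For $t<T$,

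$$p_{t+2}-p_{t+1}=(p_{t+1}-p_t)Q_t+p_{t+1}(Q_{t+1}-Q_t),$$

so $\delta_{t+1}\le\alpha\delta_t+\kappa/t$ by (4). Summing and using $\delta_1\le2$ gives $S\le2+\alpha S+\kappa h_T$, which rearranges to the claim. ∎

### 5.1 The cost of the learner

The next lemma is the main step.

**Lemma 5.** $\mathbb E\big[\sum_{t=1}^T\ell_t(X_t,Q_t)\big]\le T\lambda_{T+1}+2\kappa^3h_T+3\kappa^2$.

*Proof.* Since $c_t=t\bar c_{t+1}-(t-1)\bar c_t$, we have

$$\ell_t(\cdot,Q_t)=t\big[\bar c_{t+1}+D(Q_t\|P)\big]-(t-1)\big[\bar c_t+D(Q_t\|P)\big].$$

Apply (3) to each bracket. With $w_t=v_t+t(v_{t+1}-v_t)$, the result is

$$\boxed{\ \ell_t(\cdot,Q_t)=\big[t\lambda_{t+1}-(t-1)\lambda_t\big]+(I-Q_t)w_t+t\,D(Q_t\|Q_{t+1}).\ }\tag{8}$$

Multiply by $p_t$ on the left and sum over $t$. The first term telescopes, and $p_t(I-Q_t)=p_t-p_{t+1}$, so

$$\mathbb E\left[\sum_{t=1}^T\ell_t(X_t,Q_t)\right]=T\lambda_{T+1}+\sum_{t=1}^T(p_t-p_{t+1})w_t+\sum_{t=1}^Tt\,p_tD(Q_t\|Q_{t+1}).$$

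Lemma 3 gives $\|w_t\|_s\le3\kappa$. By (4) and Lemma 4, the first sum on the right is therefore at most $\frac32\kappa(2\kappa+\kappa^2h_T)$. By Lemma 3, the second is at most $\frac12\kappa^2h_T$. The claim follows because $\kappa\ge1$. ∎

### 5.2 The cost of the comparator

Equation (3) also bounds the comparator's cost from below.

**Lemma 6.** $\mathcal L_T(Q)\ge T\lambda_{T+1}-\kappa-M_T(Q)$.

*Proof.* Apply (3) with $c=\bar c_{T+1}$ and drop its last term, which is nonnegative:

$$\ell_t(\cdot,Q)\ge\lambda_{T+1}+(I-Q)v_{T+1}+(c_t-\bar c_{T+1}).$$

Multiply by $q_t$ and sum. Since $\sum_{t=1}^T(c_t-\bar c_{T+1})=0$, for every distribution $\mu$ we get

$$\mathcal L_T(Q)\ge T\lambda_{T+1}+(q_1-q_{T+1})v_{T+1}+\sum_{t=1}^T(q_t-\mu)(c_t-\bar c_{T+1}).$$

Now use (4) with $\|v_{T+1}\|_s\le\kappa$ and $\|c_t-\bar c_{T+1}\|_s\le2$, and choose the best $\mu$. ∎

Subtracting the bound of Lemma 6 from that of Lemma 5 gives

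$$R_T(Q)\le2\kappa^3h_T+3\kappa^2+\kappa+M_T(Q)\le2\kappa^3(1+\log T)+4\kappa^2+M_T(Q).$$

In case (a) we have $M_T(Q)\le2/(1-\rho)$ by (5), and in case (b) we have $M_T(Q)=0$. This proves Theorem 1. ∎

## 6 Discussion

The proof is short because (8) holds at every state. It can be averaged under the learner's actual state distribution, so there is no idealized regret to convert into a true one. The control costs $D(Q\|P)$ never have to be bounded either, which is why the smallest positive entry of $P$ appears in the bound of Neu and Gómez but not in (6). The saving of a logarithm has a separate, simple cause: Lemma 4 sums its recursion instead of solving it round by round. The same device would also improve their proof. Appendix A.2 shows that FTL admits no better rate in $T$.

Lemma 2 obtains $\kappa<\infty$ by compactness, but an explicit estimate in the spirit of Guan et al. (2014) is also available. Choose $H$ so that the smallest entry $\theta$ of $P^H$ is positive. For $c\in\mathcal C$, the vector $z=e^{-v_c}$ satisfies $z=e^{\lambda_c-c}Pz$, and evaluating at a maximizer of $z$ shows that $\lambda_c\ge0$. Hence $z\ge e^{-1}Pz$, and so $z\ge e^{-H}P^Hz\ge e^{-H}\theta\max z$. By (2), $Q^*(c)\ge e^{-H}\theta P$ entrywise. Since $1-\alpha(Q)=\min_{x,y}\sum_s\min\{Q(s|x),Q(s|y)\}$, we conclude that

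$$\kappa\le\frac{e^H}{\theta\,(1-\alpha(P))}.$$

We do not know whether the cubic dependence on $\kappa$ in Theorem 1 is necessary.

## Appendix A. Two examples

Neither example is used in the proof of Theorem 1. Both have $\mathcal X=\{0,1\}$ and satisfy Assumptions 1 and 2, with or without the factor $\frac12$ in $\alpha(P)$.

### A.1 A condition on the comparator is necessary

**Proposition 7.** *There is an instance in which the learner and a comparator $Q$ start in the same state and Algorithm 1 has $R_T(Q)\ge0.09\,T-O(\log T)$.*

*Proof.* Let $P(1-x|x)=2/3$ and $P(x|x)=1/3$, and start both chains in state $1$. Let $c_t(x)=0$ if $x\equiv t\pmod 2$, and $c_t(x)=1$ otherwise. The policy $Q$ that always switches states pays no state cost, so $\mathcal L_T(Q)=T\log(3/2)$.

Since $c_{t+1}=1-c_t$, the learner's expected state cost over two consecutive rounds is

$$p_tc_t+p_{t+1}c_{t+1}=1-(p_{t+1}-p_t)c_t\ge1-\tfrac12\|p_{t+1}-p_t\|_1 .$$

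Sum over odd $t<T$ and apply Lemma 4. Control costs are nonnegative, so the learner pays at least $T/2-O(\log T)$. Finally, $\frac12-\log\frac32>0.09$. ∎

### A.2 The logarithm is necessary for FTL

**Proposition 8.** *There is an instance with $p_1=q_1$ and $M_T(P)=0$ in which Algorithm 1 has $R_T(P)\ge\frac18\log T-O(1)$.*

*Proof.* Let $p_1$, $q_1$ and both rows of $P$ be uniform. Let $c_t(1)=1-c_t(0)$ repeat the pattern $1,1,0,0$. Then $M_T(P)=0$ and $\mathcal L_T(P)=T/2$.

Here $Pe^{-v}$ is constant, so (1) shows that $v_c-c$ is constant. Thus $p_{t+1}$ is proportional to $e^{-\bar c_t}$. Put $a_t=c_t(1)-c_t(0)$ and $A_n=a_1+\dots+a_n$. Then $a_{n+2}=-a_n$, and $A_n$ repeats the pattern $1,2,1,0$. The learner's expected state cost is $\frac12$ in rounds $1$ and $2$, and for $n\ge1$,

$$p_{n+2}\,c_{n+2}=\frac12+\frac{a_n}2\tanh\frac{A_n}{2n}.$$

Over $n=4k+1,\dots,4k+4$, the excesses above $\frac12$ add up to

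$$\frac12\left(\tanh\frac1{8k+2}+\tanh\frac1{4k+2}-\tanh\frac1{8k+6}\right)\ge\frac12\tanh\frac1{4k+2}.$$

Summing the right side over the complete blocks gives $\frac18\log T-O(1)$. The remaining rounds contribute $O(1)$, and control costs are nonnegative. ∎
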